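# A Short Proof of Efficient Policy Optimization for Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Tian, Lee and Du (2022) gave a finite-sample guarantee for natural policy gradient with log-linear policies in two-player zero-sum Markov games. Their proof feeds a policy-gradient regret lemma into an error propagation theorem for approximate dynamic programming. We prove the guarantee without either tool. One identity for exponential weights confines all the relevant value functions to a narrow band, and a single Bellman step finishes the argument. Our explicit bound implies the published one, after two repairs to the published statement that we show to be necessary.

## 1 Introduction

In a two-player zero-sum Markov game, one seeks a policy that does well against its best response. When the state space is large, it is natural to parameterize the policy and train it by natural policy gradient (NPG). The main theorem of Zhao et al. (2022, Theorem 3) analyzes such a method. It alternates a **Greedy Step**, which solves a matrix game at each state, with an **Iteration Step**, which learns a best response. With $T$ inner iterations and $N$ samples per iteration, the rate is $\widetilde O(T^{-1/2}+N^{-1/4})$, up to approximation error.

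Their proof follows the errors of both steps through every outer loop, using a theorem of Perolat et al. (2015). This leads to a question:

> *Does this guarantee have a short proof from first principles?*

We show that it does.

**Our contributions.** We use only the Bellman equations and elementary inequalities, including Hoeffding's lemma.

1. One deterministic lemma about a single state covers all three NPG sequences in the algorithm. We need no policy smoothness, performance difference lemma or distribution mismatch coefficient.
2. The main proof has no recursion over outer loops. It uses the last Greedy Step and the Iteration Step just before it.
3. We obtain the published coefficient of $T^{-1/2}$. The original derivation drops a factor $1/(1-\gamma)$ from that term.

The second point is possible because the approximation error of Zhao et al. controls the advantages of *both* players. Section 5.1 treats a less demanding notion of error. There, the same lemmas and one short recursion replace the error propagation theorem.

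The two repairs concern an inverted constant and a missing baseline. Section 5 states them, and Appendix D gives a counterexample without each.

## 2 Related Work

The only earlier proof of this theorem that we know is the original. It adapts the NPG regret lemma of Agarwal et al. (2020), repeats a similar argument for the Greedy Step, and then invokes Perolat et al. (2015). The latter extends to games the analysis of Scherrer et al. (2012), which couples three error sequences. The later tabular two-stage analysis of Alacaoglu et al. (2022) also uses error propagation. For single-agent policy iteration, shorter recursions are known (Bertsekas and Tsitsiklis, 1996; Munos, 2003; Scherrer, 2014). Our extension uses a game version of these, while our main proof needs none.

Our ingredients have precedents. Running an experts algorithm at each state goes back to Even-Dar et al. (2009), and Abbasi-Yadkori et al. (2019) do so with fitted values. The regret calculation is the standard one (Cesa-Bianchi and Lugosi, 2006), as is the stochastic gradient bound (Shalev-Shwartz and Ben-David, 2014). Our last step is the classical estimate for the loss of a greedy policy (Singh and Yee, 1994), written in a variant of the $\Gamma$ notation of Scherrer et al. (2012).

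Closest to our Lemma 5, Ju and Lan (2024) bound suboptimality at every state through summed advantages, and the lower half of that lemma is of this kind. The upper half views the current policy as nearly greedy for an average of past values. This view appears in Vieillard et al. (2020) and Nanda and Chen (2026), and is related to the central path property of Müller and Cayci (2024). What we add is that, under the loss of Zhao et al., both halves hold for every policy of the max player at once.

## 3 Preliminaries

### 3.1 Two-Player Zero-Sum Markov Games

The game has a countable state set $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transitions $\mathcal P(\cdot|s,a,b)$, rewards $r(s,a,b)\in[0,1]$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The max player draws $a\sim x(\cdot|s)$ and the min player draws $b\sim f(\cdot|s)$. The value, action value and advantage are $V^{x,f}$, $Q^{x,f}$ and $A^{x,f}=Q^{x,f}-V^{x,f}$. Let $V^x=\inf_fV^{x,f}$ and $V^*=\sup_xV^x$.

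With $r_{x,f}$ and $\mathcal P_{x,f}$ the induced reward and kernel, the Bellman operators are
$$\mathcal T_{x,f}v=r_{x,f}+\gamma\mathcal P_{x,f}v,\qquad \mathcal T_xv=\inf_f\mathcal T_{x,f}v,\qquad \mathcal Tv=\sup_x\mathcal T_xv .$$
We use the following classical facts (Shapley, 1953). The fixed points of these operators are $V^{x,f}$, $V^x$ and $V^*$. Each $x$ has a best response $f$ with $V^{x,f}=V^x$. Some $x^*$ has $V^{x^*}=V^*$.

Inequalities between functions are pointwise, and $\mu v=\mathbb E_{s\sim\mu}v(s)$. Training uses a positive state distribution $\sigma$, and $\|v\|_\sigma=(\sigma v^2)^{1/2}$. The loss of $x$ is $\rho(V^*-V^x)$, where $\rho$ is the test distribution. For any sequence, a bar denotes the running average: $\bar y_t=\frac1t\sum_{i=1}^ty_i$.

**Episodic sampling oracle.** Let $\nu^{x,f}$ be the normalized discounted occupancy of $(s,a,b)$ when the first triple has law $\sigma(s)/|\mathcal A|^2$ and $(x,f)$ is played afterwards. This is the initial law chosen by Zhao et al. (Appendix C). The time-zero term gives
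$$\nu^{x,f}(s,a,b)\ \ge\ \frac{\sigma(s)}{H|\mathcal A|^2}.\tag{1}$$
The oracle samples from $\nu^{x,f}$. It also returns unbiased estimates $\hat Q(s,a,b),\hat V(s)\ge0$ by summing rewards along a trajectory that stops with probability $1-\gamma$ after each step. The length is geometric, so both estimates have second moment at most $2H^2$.

### 3.2 Function Approximation

Policies are log-linear: $\pi_\theta(b|s)\propto\exp(\theta^\top\phi_{s,b})$ with $\|\phi_{s,b}\|_2\le D$. The score
$$\psi_\theta(s,b)=\nabla_\theta\log\pi_\theta(b|s)=\phi_{s,b}-\mathbb E_{b'\sim\pi_\theta(\cdot|s)}\phi_{s,b'}$$
has norm at most $2D$ and mean zero under $\pi_\theta(\cdot|s)$. Update directions lie in $\mathcal W=\{w:\|w\|_2\le W\}$. Put $G=4D(2DW+2H)$.

### 3.3 Problem-Dependent Quantities

**Definition 1 (Concentrability coefficients).** Let $c_{\mu,\sigma}(j)$ be the least $c$ such that $\mu\mathcal P_{x_1,f_1}\cdots\mathcal P_{x_j,f_j}\le c\,\sigma$ for all choices of policies. Set
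$$\mathcal C'_{\sigma,\sigma}=(1-\gamma)^2\sum_{j\ge0}(j+1)\gamma^jc_{\sigma,\sigma}(j),\qquad \mathcal C^{l,k,0}_{\rho,\sigma}=\frac{(1-\gamma)^2}{\gamma^l-\gamma^k}\sum_{i=l}^{k-1}\sum_{j\ge i}\gamma^jc_{\rho,\sigma}(j).$$

Each $c_{\mu,\sigma}(j)$ is at least $1$. So is each $\mathcal C$, being a weighted average of them.

## 4 Warm-up: NPG at a Single State

At a fixed state, log-linear NPG is exactly the exponential weights algorithm run on the fitted advantages. This holds however poor the fit is.

**Lemma 1 (Exponential weights).** Let $\theta_1=0$ and $\theta_{t+1}=\theta_t-\eta\hat w_t$, where the $\hat w_t\in\mathcal W$ are arbitrary and $\eta=\sqrt{2\log|\mathcal A|/(D^2W^2T)}$. Write $\pi_t=\pi_{\theta_t}$, $u_t=\hat w_t^\top\psi_{\theta_t}$ and
$$\delta=DW\sqrt{\frac{2\log|\mathcal A|}{T}},\qquad \delta_t=\frac\delta2\Big(1+\frac Tt\Big).$$
Then for all $t\le T$ and all $s$,
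$$\min_b\bar u_t(s,b)\ge-\delta_t\qquad\text{and}\qquad\mathbb E_{b\sim\pi_t(\cdot|s)}\,\bar u_t(s,b)\le0 .$$

The first inequality is the usual regret bound, with $\delta_T=\delta$. Together they say that $\pi_t$ is nearly greedy for $\bar u_t$. Advantages are affine in the value function, so in the Iteration Step $\bar u_t$ approximates the Bellman residual of the *average* value function. That average will locate our band.

## 5 Online Algorithm with Function Approximation

We restate Algorithms 3 and 4 of Zhao et al. around their common subroutine.

**NPG step** (at $\theta$, with $N$ samples and step size $\eta$). Put $w_0=0$, $\alpha=W/(G\sqrt N)$ and $\psi=\psi_\theta$. For $n=0,\dots,N-1$, draw a fresh sample $(s,b,Y)$ and an independent $b'\sim\pi_\theta(\cdot|s)$, and set
$$v_n=2\big(w_n^\top\psi(s,b)\big)\psi(s,b)-2Y\big(\psi(s,b)-\psi(s,b')\big),\qquad w_{n+1}=\mathrm{Proj}_{\mathcal W}(w_n-\alpha v_n).$$
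Return $\theta-\eta\hat w$, where $\hat w=\bar w_N$.

**Algorithm 1 (Online two-player NPG).** Put $V_0=0$. For $k=1,\dots,K$, perform the following two steps. Each starts its policies at parameter $0$.

- **Greedy Step.** For $t=1,\dots,T'$, each player takes one NPG step with $N'$ samples and step size $\eta'$. A sample is generated by $s\sim\sigma$, $a\sim x_t$, $b\sim f_t$, $s'\sim\mathcal P(\cdot|s,a,b)$ and $Y=r(s,a,b)+\gamma V_{k-1}(s')$. The min player uses $(s,b,Y)$ and the max player uses $(s,a,-Y)$. Set $x^k=\bar x_{T'}$.
- **Iteration Step.** Fix $x=x^k$. For $t=1,\dots,T$, the min player takes one NPG step with $N$ samples and step size $\eta$, where $(s,a,b)\sim\nu^{x,f_t}$ and $Y=\hat Q(s,a,b)-\hat V(s)$. Draw $\tau$ uniformly from $\{1,\dots,T\}$ and set $V_k=V^{x,f_\tau}$.

In the Greedy Step, let $M_s(a,b)=\mathbb E[Y|s,a,b]$. The two players' centered costs are
$$q_t^{\min}(s,b)=(x_t^\top M_s)_b-x_t^\top M_sf_t,\qquad q_t^{\max}(s,a)=x_t^\top M_sf_t-(M_sf_t)_a .$$
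The regression losses of Zhao et al. for the Iteration and Greedy Steps are
$$L(w)=\mathbb E_{\nu^{x,f_t}}\big(w^\top\psi(s,b)-A^{x,f_t}(s,a,b)\big)^2,\qquad L'(w)=\mathbb E_{s\sim\sigma,\,b\sim\pi_t}\big(w^\top\psi(s,b)-q_t(s,b)\big)^2,$$
where $(\pi_t,q_t)$ is $(f_t,q_t^{\min})$ or $(x_t,q_t^{\max})$. The *approximation errors* $\epsilon_{approx}$ and $\epsilon'_{approx}$ bound $\min_{\mathcal W}L$ and $\min_{\mathcal W}L'$ at every NPG step. Bounds in expectation suffice.

**Theorem 1 (Zhao et al., 2022, Theorem 3).** Suppose all Greedy Step iterates satisfy $x_t(a|s),f_t(b|s)\ge\iota^{-2}$. Take $\eta$ as in Lemma 1, and $\eta'$ likewise with $T'$ in place of $T$. Then
$$\mathbb E\,\rho(V^*-V^{x^K})\le\widetilde O\left(\frac{\mathcal C^{1,K,0}_{\rho,\sigma}}{(1-\gamma)^2}\,\epsilon+\frac{\mathcal C^{0,K,0}_{\rho,\sigma}}{(1-\gamma)^2}\,\epsilon'+\frac{\gamma^K}{1-\gamma}\,\mathcal C^{K,K+1,0}_{\rho,\sigma}\right),\tag{2}$$
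where
$$\epsilon=\sqrt{\frac{D^2W^2\log|\mathcal A|}{T}}+\frac{|\mathcal A|\sqrt{\mathcal C'_{\sigma,\sigma}}}{(1-\gamma)^2}\left(\frac{\sqrt{GW}}{N^{1/4}}+\sqrt{\epsilon_{approx}}\right),$$
$$\epsilon'=\sqrt{\frac{D^2W^2\log|\mathcal A|}{T'}}+\iota\left(\frac{\sqrt{GW}}{N'^{1/4}}+\sqrt{\epsilon'_{approx}}\right).$$
Here $\widetilde O$ hides an absolute constant and one factor $2+\log T$. The first term of (2) is absent when $K=1$.

We prove an explicit bound. Let $\delta'$ be $\delta$ with $T'$ in place of $T$, and put
$$z=|\mathcal A|\sqrt{H\Big(\epsilon_{approx}+\frac{5GW}{2\sqrt N}\Big)},\qquad z'=\iota\sqrt{\epsilon'_{approx}+\frac{5GW}{2\sqrt{N'}}}.$$
Appendix C shows that for every $K\ge2$,
$$\mathbb E\,\rho(V^*-V^{x^K})\le2\sqrt{c_{\rho,\sigma}(0)}\,(\delta'+z')+\gamma H(2+\log T)\,\delta+4z\sum_{j\ge1}\gamma^j\sqrt{c_{\rho,\sigma}(j)}.\tag{3}$$

Theorem 1 departs from the printed text in two places. In both, it follows what the original proof uses.

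1. *The constant $\iota$.* The printed hypothesis bounds probabilities below by $\iota^2$. The original proof takes $\iota^2$ to bound their reciprocals over all $t\le T'$, as we do.
2. *The baseline.* The printed Iteration Step uses $Y=\hat Q$, and the original proof treats the resulting gradient as unbiased for $L$. It is biased, because $b$ is off-policy at time zero. Subtracting $\hat V$ removes the bias. Alternatively, one may keep $Y=\hat Q$ and put $Q^{x,f_t}$ in place of $A^{x,f_t}$ in $L$. We prove (2) for that reading too.

### 5.1 Extension: One-Sided Approximation Error

The target in $L$ depends on $a$, but the predictor does not. So $\epsilon_{approx}$ is small only if the max player's action has little effect on $Q^{x,f_t}$ at $\sigma$-typical states. This limitation belongs to the published theorem, and it explains why (3) does not involve $K$.

To remove it, draw the max player's initial action in $\nu^{x,f}$ from $x$, and replace the target in $L$ by $\mathbb E_{a\sim x}A^{x,f_t}(s,a,b)$. Call the resulting approximation error $\epsilon^\circ_{approx}$. It vanishes in finite games with tabular features and large $W$.

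**Theorem 2.** With this change, and under the other hypotheses of Theorem 1,
$$\mathbb E\,\rho(V^*-V^{x^K})\le H^2\mathcal C^{1,K,0}_{\rho,\sigma}\,\epsilon^\circ+2H^2\mathcal C^{0,K,0}_{\rho,\sigma}(\delta'+z')+\gamma^KH,$$
where
$$\epsilon^\circ=H\delta+H^2\sqrt{|\mathcal A|\,\mathcal C'_{\sigma,\sigma}\Big(\epsilon^\circ_{approx}+\frac{5GW}{2\sqrt N}\Big)} .$$

The term $H\delta$ is also what the regret lemma of Zhao et al. gives. Its factor $H$ is dropped in the last display of their iteration error lemma. Theorem 1 does without this factor. We do not know whether Theorem 2 can.

## 6 Conclusion

The guarantee of Zhao et al. follows from a statewise identity and one Bellman step. Errors need to be followed across outer loops only under a one-sided approximation error, and then a single recursion suffices. The best dependence on $1/(1-\gamma)$ in that setting remains to be determined.

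## Appendix A: Basic Results

For bounded $v$, define
$$(\Gamma v)(s)=\gamma\max_{a,b}\ \mathbb E_{s'\sim\mathcal P(\cdot|s,a,b)}v(s').$$
The map $\Gamma$ is monotone and sublinear, and it is a $\gamma$-contraction in the supremum norm. It multiplies constants by $\gamma$.

**Lemma 2 (Comparison).** For bounded $u,v,g$ and any state distribution $\mu$:

- (a) $\mathcal Bu-\mathcal Bv\le\Gamma(u-v)$ for each $\mathcal B\in\{\mathcal T_{x,f},\mathcal T_x,\mathcal T\}$.
- (b) If $u\le g+\Gamma u$, then $u\le\sum_{j\ge0}\Gamma^jg$.
- (c) If $g\ge0$, then $\mu\Gamma^jg\le\gamma^j\min\big\{c_{\mu,\sigma}(j)\,\sigma g,\ \sqrt{c_{\mu,\sigma}(j)}\,\|g\|_\sigma\big\}$.

*Proof.* (a) In $\mathcal T_{x,f}u\le\mathcal T_{x,f}v+\Gamma(u-v)$, take the infimum over $f$ and then the supremum over $x$.

(b) Iterating gives $u\le\sum_{j<n}\Gamma^jg+\Gamma^nu$, and $\Gamma^nu\to0$.

(c) The maximizing actions define policies, so $\mu\Gamma^jg=\gamma^j\mu'g$ for a distribution $\mu'\le c_{\mu,\sigma}(j)\sigma$. Also $\mu'g\le(\mu'g^2)^{1/2}$. ∎

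**Lemma 3 (Regression).** Every NPG step of Algorithm 1 satisfies the applicable one of
$$\mathbb EL(\hat w)\le\epsilon_{approx}+\frac{5GW}{2\sqrt N},\qquad \mathbb EL'(\hat w)\le\epsilon'_{approx}+\frac{5GW}{2\sqrt{N'}}.$$

*Proof.* Condition on the history before the step. Since $\psi(s,b')$ has conditional mean zero, $v_n$ is an unbiased gradient of $\mathbb E(w^\top\psi-Y)^2$ at $w_n$. This function differs from the relevant loss by a constant. For $L$, the reason is that $\mathbb E[Y|s,a,b]=A^{x,f_t}(s,a,b)$. For $L'$, the action is on-policy, so the centering term in $q_t$ is orthogonal to $\psi$.

In both cases $\mathbb EY^2\le4H^2$; for the Iteration Step use $(\hat Q-\hat V)^2\le\hat Q^2+\hat V^2$. Since $\psi(s,b)-\psi(s,b')=\phi_{s,b}-\phi_{s,b'}$, we have $\|v_n\|_2\le4D(2DW+|Y|)$. Hence $\mathbb E\|v_n\|_2^2\le G^2$.

Let $w^*$ minimize $L$ on $\mathcal W$. Convexity and nonexpansiveness of the projection give
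$$2\alpha\,\mathbb E[L(w_n)-L(w^*)]\le\mathbb E\|w_n-w^*\|_2^2-\mathbb E\|w_{n+1}-w^*\|_2^2+\alpha^2G^2 .$$
Sum over $n=1,\dots,N$, defining $w_{N+1}$ by one extra update. By Jensen's inequality,
$$\mathbb EL(\hat w)-L(w^*)\le\frac{2W^2}{\alpha N}+\frac{\alpha G^2}{2}=\frac{5GW}{2\sqrt N}.$$
The same argument applies to $L'$. ∎

## Appendix B: Proof for Section 4

**[Proof for Lemma 1]** Fix $s$ and omit it. The update is $\pi_{i+1}(b)=\pi_i(b)e^{-\eta u_i(b)}/Z_i$, where $Z_i=\mathbb E_{\pi_i}e^{-\eta u_i}$. Under $\pi_i$, the variable $u_i$ has mean zero and lies in an interval of length $2DW$. Jensen's inequality and Hoeffding's lemma therefore give $0\le\log Z_i\le\eta^2D^2W^2/2$. Since $\pi_1$ is uniform,
$$\eta\sum_{i\le t}u_i(b)=-\log\big(|\mathcal A|\,\pi_{t+1}(b)\big)-\sum_{i\le t}\log Z_i .\tag{4}$$
As $\pi_{t+1}(b)\le1$, we get $\bar u_t(b)\ge-\frac{\log|\mathcal A|}{\eta t}-\frac{\eta D^2W^2}2=-\delta_t$.

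Next, take (4) at $t-1$ and average over $b\sim\pi_t$. This gives $\eta\sum_{i<t}\mathbb E_{\pi_t}u_i\le-\mathrm{KL}(\pi_t\|\pi_1)\le0$. Adding $\eta\,\mathbb E_{\pi_t}u_t=0$ proves the second claim. ∎

## Appendix C: Proof for Section 5

**Greedy Step.** Define the greedy error $e'_k=\mathcal TV_{k-1}-\mathcal T_{x^k}V_{k-1}\ge0$.

**Lemma 4 (Greedy error).** $\mathbb E\|e'_k\|_\sigma\le2(\delta'+z')$.

*Proof.* At each state,
$$e'_k(s)\le\max_a(M_s\bar f_{T'})_a-\min_b(\bar x_{T'}^\top M_s)_b=-\min_a\bar q^{\max}_{T'}(s,a)-\min_b\bar q^{\min}_{T'}(s,b).$$
For either player, let $\zeta'_t(s)=\max_b|q_t(s,b)-u_t(s,b)|$. By Lemma 1, that player's term on the right is at most $\delta'+\bar\zeta'_{T'}(s)$. Every action has probability at least $\iota^{-2}$, so $\|\zeta'_t\|_\sigma^2\le\iota^2L'(\hat w_t)$. Lemma 3 now gives $\mathbb E\|\zeta'_t\|_\sigma\le z'$. ∎

**Iteration Step.** Fix one such step, with max policy $x$. Put
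$$\bar V_t=\frac1t\sum_{i\le t}V^{x,f_i},\qquad\zeta_t(s)=\max_{a,b}\big|A^{x,f_t}(s,a,b)-u_t(s,b)\big|,\qquad R_t=\sum_{j\ge0}\Gamma^j\bar\zeta_t .$$
By (1), $\|\zeta_t\|_\sigma^2\le H|\mathcal A|^2L(\hat w_t)$. Lemma 3 then gives
$$\mathbb E\|\bar\zeta_t\|_\sigma\le z\qquad\text{for every }t\le T.\tag{5}$$

**Lemma 5 (Value band).** For every $t\le T$ and all policies $x',f'$,
$$V^{x',f_t}\le\bar V_t+R_t\qquad\text{and}\qquad V^{x',f'}\ge\bar V_t-H\delta_t-R_t .$$

*Proof.* Since $\mathcal T_{x',f'}$ is affine,
$$(\mathcal T_{x',f'}\bar V_t-\bar V_t)(s)=\mathbb E_{a\sim x',\,b\sim f'}\ \frac1t\sum_{i\le t}A^{x,f_i}(s,a,b).$$
This is within $\bar\zeta_t(s)$ of $\mathbb E_{b\sim f'}\bar u_t(s,b)$. By Lemma 1, the latter is at most $0$ when $f'=f_t$, and at least $-\delta_t$ for every $f'$. Since $V^{x',f'}$ is fixed by $\mathcal T_{x',f'}$, Lemma 2(a) yields
$$V^{x',f_t}-\bar V_t\le\bar\zeta_t+\Gamma(V^{x',f_t}-\bar V_t),\qquad\bar V_t-V^{x',f'}\le\delta_t+\bar\zeta_t+\Gamma(\bar V_t-V^{x',f'}).$$
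Apply Lemma 2(b). ∎

**[Proof for Theorem 1]** Let $K\ge2$. Apply Lemma 5 to the Iteration Step of loop $K-1$, at $t=\tau$. With $\Delta=H\delta_\tau+2R_\tau$, it gives
$$V^{x',f_\tau}-V^{x'',f''}\le\Delta\qquad\text{for all policies }x',x'',f''.$$
Now $V^*\le V^{x^*,f_\tau}$, $V_{K-1}=V^{x^{K-1},f_\tau}$, and $V^{x^K}$ is the value of a policy pair. Hence $V^*-V_{K-1}\le\Delta$ and $V_{K-1}-V^{x^K}\le\Delta$. By Lemma 2(a),
$$V^*-V^{x^K}=(\mathcal TV^*-\mathcal TV_{K-1})+e'_K+(\mathcal T_{x^K}V_{K-1}-\mathcal T_{x^K}V^{x^K})\le e'_K+2\Gamma\Delta .\tag{6}$$
Moreover, $2\Gamma\Delta\le2\gamma H\delta_\tau+4\sum_{j\ge1}\Gamma^j\bar\zeta_\tau$.

The index $\tau$ is uniform and independent of the iterates. So $2\,\mathbb E\delta_\tau\le(2+\log T)\delta$, and $\mathbb E\|\bar\zeta_\tau\|_\sigma\le z$ by (5). Integrating (6) against $\rho$ and using Lemmas 2(c) and 4 proves (3).

To deduce (2), note that Definition 1 gives
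$$c_{\rho,\sigma}(0)\le H^2\mathcal C^{0,K,0}_{\rho,\sigma},\qquad\gamma H\le\sum_{j\ge1}\gamma^jc_{\rho,\sigma}(j)\le H^2\mathcal C^{1,K,0}_{\rho,\sigma}.$$
Also $\sqrt c\le c$ for $c\ge1$, while $\delta+z=O(\epsilon)$ and $\delta'+z'=O(\epsilon')$.

For $K=1$ we have $V_0=0$, so the equality in (6) gives $V^*-V^{x^1}\le e'_1+\gamma H$. This again implies (2). ∎

*The reading $Y=\hat Q$.* Here Lemma 3 holds for the loss with target $Q^{x,f_t}$, so (5) holds for $\zeta^Q_t=\max_{a,b}|Q^{x,f_t}-u_t|$. Averaging over $a\sim x$ and $b\sim f_t$ shows $|V^{x,f_t}|\le\zeta^Q_t$. Thus $\zeta_t\le2\zeta_t^Q$, and the proof applies with $2z$ in place of $z$.

### C.1 Proof for One-Sided Approximation Error

**[Proof for Theorem 2]** Under the new sampling law, $a\sim x(\cdot|s)$ given $(s,b)$, and $(s,b)$ has probability at least $\sigma(s)/(H|\mathcal A|)$. Redefine
$$\zeta_t(s)=\max_b\big|\mathbb E_{a\sim x}A^{x,f_t}(s,a,b)-u_t(s,b)\big|.$$
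Lemma 3 holds for the new loss, so (5) holds with $z$ replaced by $z^\circ=\big(H|\mathcal A|(\epsilon^\circ_{approx}+\frac{5GW}{2\sqrt N})\big)^{1/2}$. Lemma 5 holds for $x'=x$, with the same proof.

Let $e_k=V_k-V^{x^k}\ge0$. The average of $V_k$ over $\tau$ is $\bar V_T$. By Lemmas 5 and 2(c) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\sigma e_k\le H\delta+z^\circ\sum_{j\ge0}\gamma^j\sqrt{c_{\sigma,\sigma}(j)}\le H\delta+z^\circ\sqrt{H^3\mathcal C'_{\sigma,\sigma}}=\epsilon^\circ .\tag{7}$$

Put $l_k=V^*-V^{x^k}$, $l_0=V^*$ and $e_0=0$. For $k\ge1$ we have $V_k\ge V^{x^k}$, and hence $\mathcal TV_k\ge\mathcal T_{x^k}V^{x^k}=V^{x^k}$. Therefore
$$V^*-V_k\le l_k\qquad\text{and}\qquad V_k-\mathcal TV_k\le e_k,$$
and both inequalities also hold for $k=0$.

Let $h=\mathcal TV_{k-1}-V^{x^k}$. Lemma 2(a) gives
$$l_k\le\Gamma l_{k-1}+h,\qquad h\le e'_k+\Gamma(V_{k-1}-V^{x^k})\le e'_k+\Gamma e_{k-1}+\Gamma h .$$
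Bound $h$ by Lemma 2(b) and unroll the first inequality:
$$l_K\le\gamma^KH+\sum_{i=0}^{K-1}\sum_{j\ge i}\Gamma^je'_{K-i}+\sum_{i=1}^{K-1}\sum_{j\ge i}\Gamma^je_{K-i}.$$
Integrate against $\rho$, and apply the first bound of Lemma 2(c), Lemma 4, (7) and Definition 1. ∎

## Appendix D: Necessity of the Two Repairs

The proofs above do not use this appendix.

Take $\mathcal A=\{0,1\}$, $\gamma=\frac12$, a large $T$ and $\lambda=T^{-2}$. The states are $s_0,s_1,s_2,\bot$, with rewards
$$r(s_0,a,b)=(1-a)\lambda/8,\qquad r(s_1,a,b)=\tfrac12+\lambda b,\qquad r(s_2,a,b)=\lambda b,\qquad r(\bot,a,b)=0 .$$
Playing $a=1$ at $s_0$ leads to $s_2$, and every other transition leads to $\bot$. Let $\rho$ be the point mass at $s_0$. The loss of a policy $x$ is then $x(1|s_0)\lambda/8$.

Let $\sigma(s_0)=1/T$, with the remaining mass split equally. No transition enters $s_0$, so all coefficients in (2) are at most $4$, except that $\mathcal C^{0,K,0}_{\rho,\sigma}\le T$.

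Use the features $\phi_{s_i,b}=b\,\mathbf e_i\in\mathbb R^3$ for $i=0,1,2$ and $\phi_{\bot,b}=0$, with $D=1$ and $W=2\lambda$. The vector $(0,\lambda,\lambda)$ fits the advantage exactly away from $s_0$, so we may take $\epsilon_{approx}=\lambda^2/T$. If $K,N\to\infty$ and $\epsilon'\to0$, the right side of (2) becomes $\widetilde O(\lambda/\sqrt T)$. Without either repair, however, the loss is $\Omega(\lambda)$.

**The constant $\iota$.** Set the features at $s_0$ to zero. The bound on $\epsilon_{approx}$ is unchanged, and the loss is exactly $\lambda/16$. The printed hypothesis holds for every sufficiently small $\iota$. So $\epsilon'$ can be made arbitrarily small by choosing $T'$ large and then $\iota$ small.

**The baseline.** Keep the original features and the loss $L$, but run the Iteration Step with $Y=\hat Q$. Both greedy targets are fitted exactly in $\mathcal W$, and $\iota$ is bounded in terms of $T'$. So $\epsilon'$ can be made arbitrarily small by choosing $T'$ and then $N'$ large.

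Up to a constant, the Iteration Step now minimizes $L(w)-2m^\top w$, where
$$m^{(i)}=\tfrac12\,\sigma(s_i)\,V^{x,f_t}(s_i)\big(\tfrac12-f_t(1|s_i)\big).$$
This objective is strongly convex, uniformly over the policies. By the proof of Lemma 3, the distance from $\hat w_t$ to its minimizer on $\mathcal W$ tends to zero in probability as $N\to\infty$.

At $t=1$ we have $m=0$, and the minimizer is $(0,\lambda,\lambda)$. The coordinates $\theta^{(1)}$ and $\theta^{(2)}$ therefore move to $-\Theta(T^{-1/2})$. As long as $\theta^{(1)}$ does not increase, $m^{(1)}=\Omega(T^{-1/2})$. Meanwhile $m^{(0)},m^{(2)}=O(\lambda)$, and $L=O(\lambda^2)$ on $\mathcal W$. Comparing the minimizer $w$ with $W\mathbf e_1$ gives
$$w^{(1)}\ge W\big(1-O(T^{-3/2})\big),\qquad\text{hence}\qquad|w^{(2)}|=O(WT^{-3/4}).$$
By induction, $\theta^{(1)}$ keeps decreasing and $|\theta^{(2)}|=O(T^{-1/4})$ throughout.

For large $N$, with probability at least $\frac12$, all iterates of loop $K-1$ thus have $f_t(1|s_2)\ge\frac25$. On that event $\gamma V_{K-1}(s_2)\ge\lambda/5$, so $e'_K(s_0)\ge x^K(0|s_0)(\lambda/5-\lambda/8)$. As $\epsilon'\to0$, Lemma 4 forces $x^K(1|s_0)\to1$ in probability on this event. The expected loss is therefore at least $\lambda/16$ in the limit.
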